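\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}

\begin{document}

\title{\bf Online rebalancing of KD-trees in logarithmic time, with an application to delayed-acceptance MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest-neighbour surrogates for an expensive likelihood keep past evaluations in a KD-tree, which must stay balanced as it grows. The rotations that balance a one-dimensional search tree in $O(\log n)$ time are not available for KD-trees, and the standard remedy since 1982, partial rebuilding, takes $O(\log^2 n)$ amortised time per update. We show that, in any fixed dimension, an ordinary KD-tree can be kept weight-balanced under arbitrary insertions and deletions in $O(\log n)$ amortised time on a word RAM. This is optimal. The algorithm is deterministic, uses linear space, and keeps the mean leaf depth within an additive constant of $\log_2 n$. It rests on a geometric fact: two KD-tree partitions of the same depth, each with $n$ boxes, have only $n(\log n)^{O(1)}$ intersecting pairs of boxes, wherever their splits are placed. As a consequence, a nearly balanced tree can be rebuilt, and two balanced trees can be merged, in linear time. Within an adaptive delayed-acceptance sampler, and subject to conditions on the proposals, the same tree also finds nearest neighbours in $O(\log n)$ expected time.
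\end{abstract}

\noindent{\it Keywords:} KD-tree; partial rebuilding; amortised complexity; surrogate; adaptive MCMC.

\section{Introduction}

The KD-tree \citep{Bentley75,FBF77} is a standard structure for searching multivariate data. \citet{SGH17}, henceforth SGH, place one inside a delayed-acceptance MCMC algorithm \citep{CF05}. The tree stores the points at which an expensive posterior has been evaluated, and each proposal is screened using the values at its $k$ nearest neighbours. The overhead of their method is intended to be logarithmic in the number, $n$, of stored points, and this requires a balanced tree. However, the points arrive in an order chosen by a Markov chain, which may drift or stick. SGH remark that KD-trees have no counterpart of the AVL and red-black algorithms, and so they rely on a pilot run and on large leaves to keep the tree roughly balanced. Can a KD-tree be kept balanced at logarithmic cost, whatever the order of arrival?

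The obstacle was already recognised by \citet{Bentley75}. Successive levels split on different coordinates, so a rotation destroys the tree. The established remedy is \emph{partial rebuilding} \citep{OvL82,GR93,Andersson99}, in which a subtree is rebuilt from scratch whenever it becomes lopsided. Rebuilding $m$ points takes $O(m\log m)$ time, and the resulting amortised cost is $O(\log^2 n)$ per update. It rises to $O(\log^3 n)$ if the height must be $\log_2 n+O(1)$; see \citet[Section 6.2]{BGSS18} for both bounds. Recent single-tree methods rebalance in the same way \citep{MSGS25,Brown25}. Keeping a forest of static trees \citep{BS80} also costs $O(\log^2 n)$ per insertion. Faster updates are known for random inputs and for other structures, which we discuss in Section~\ref{sec.alt}. For the static problem, \citet{vdH26} build a planar KD-tree in $o(n\log n)$ time from points that are already sorted in both coordinates.

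We show that $O(\log n)$ amortised time suffices (Theorem~\ref{thm.main}), matching the lower bound from sorting. To our knowledge this is the first such guarantee for a weight-balanced KD-tree on arbitrary input. The object maintained is an ordinary KD-tree, stored explicitly after every update, so existing search routines apply to it unchanged.

The improvement comes from reusing the old subtree during a rebuild. One might expect it to be of little help, since moving the split at the root can move every split beneath it. We prove, however, that any two KD-tree partitions are almost nested: nearly all boxes at depth $h$ of one lie inside single boxes at depth $h-O(\log h)$ of the other. The points in a small box of the old tree can therefore be carried down the new tree as a single item, almost to the bottom. The last $O(\log\log m)$ levels are handled by standard word-packing methods.

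Section~\ref{sec.tree} presents the geometric result, the rebuilding algorithm and the main theorem. Section~\ref{sec.mcmc} treats nearest-neighbour searches within the sampler of SGH, and Section~\ref{sec.disc} discusses limitations and alternatives. Proofs are in the supplementary material (Appendices A--D).

\section{The self-balancing KD-tree}
\label{sec.tree}

\subsection{Tree preliminaries}
\label{sec.prelim}

The dimension $d\ge2$ is fixed, $[d]=\{1,\dots,d\}$, and logarithms are to base $2$. Unless stated otherwise, implied constants depend only on $d$.

A \textbf{KD-tree} is a binary tree in which each \textbf{leaf} holds one point and each \textbf{branch} has two children. A branch at depth $s$ splits on coordinate $i=\kappa(s):=1+(s\bmod d)$ at some value $c$. Points with $x_i<c$ lie below its left child and the others lie below its right child. A subtree is itself a KD-tree after a cyclic relabelling of the coordinates. Trees whose leaves hold up to $2b-1$ points, as in SGH, are obtained by regarding each maximal subtree with fewer than $2b$ points as a leaf.

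Ties are broken by time of insertion, so we may assume that the values in each coordinate are distinct. The \textbf{weight} $w(v)$ of a node is the number of points below it, and $\Delta(v)$ is the absolute difference between the weights of the children of a branch $v$.

\begin{definition}
For $0<\epsilon\le1/2$, a KD-tree is \emph{$\epsilon$-balanced} if every branch $v$ satisfies
\begin{equation}
\label{eqn.bal}
\Delta(v)\le\max\{1,\epsilon w(v)\}.
\end{equation}
\end{definition}

In the \textbf{median tree} of a point set, each branch of weight $w$ splits at its $(\lfloor w/2\rfloor+1)$th smallest value. Thus $\Delta(v)\le1$ throughout, and with $m$ points a node at depth $s$ has weight $\lfloor m2^{-s}\rfloor$ or $\lceil m2^{-s}\rceil$. The \textbf{excess} of a tree $T$ with $m$ points is
\[
E(T):=\sum_{x\in T}\dep(x)-m\log m.
\]
It is non-negative by Kraft's equality, $\sum_x2^{-\dep(x)}=1$, and Jensen's inequality. For a median tree it is at most $m$.

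Time is measured on the usual \textbf{word RAM}, with words of $\Omega(\log n)$ bits and constant-time arithmetic, bit operations and array access. The update algorithms access the real coordinates only by comparing and copying them. We also give an \textbf{elementary version} of each algorithm, which uses only comparisons, pointers and counters.

\subsection{Overlaying two trees}

A \emph{box} is a product of non-empty half-open intervals $[a_i,a_i')$. A \emph{cyclic partition of depth $h$} is a sequence $\cA_0,\dots,\cA_h$ in which $\cA_0=\{[0,1)^d\}$ and $\cA_{s+1}$ is obtained by splitting every box of $\cA_s$ into two boxes on coordinate $\kappa(s)$. The position of the split is arbitrary and may differ from box to box.

\begin{theorem}
\label{thm.overlay}
Let $\cA$ and $\cB$ be cyclic partitions of depth $h\ge1$, and let $G_h:=2^{d+1}(4h)^{d^2/4}$.
\begin{enumerate}
\item[(i)] At most $G_h2^h$ pairs $(A,B)\in\cA_h\times\cB_h$ intersect.
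\item[(ii)] For $0\le s\le h$, at most $G_h2^{h-(h-s)/d}$ boxes of $\cA_h$ fail to lie inside a single box of $\cB_s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.overlay}. Some restriction on the splitting directions is needed, since two families of $2^h$ slabs can have $4^h$ intersecting pairs. The classical fact about KD-trees is that an axis-parallel hyperplane meets $O(2^{h-h/d})$ boxes of $\cA_h$ \citep{LW77}. Applied to each split of $\cB$ in turn, it says nothing once $s>h/d$. Part (ii) remains informative until $s=h-O(\log h)$.

\subsection{Rebuilding a tree}

The input is one KD-tree, or two KD-trees on disjoint point sets whose roots split on the same coordinate. No balance is assumed. Let $m$ be the total number of points and $E$ the total excess. The output is the median tree on all $m$ points. Set
\begin{equation}
\label{eqn.depths}
h:=\lfloor\log m-\log\log m\rfloor,\qquad \sigma:=h-\lceil2d\log G_h\rceil .
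\end{equation}
We may suppose that $h,\sigma\ge1$, since otherwise $m$ is bounded and any method will do.

A \textbf{block} is the set of points below a node at depth $h$ of an input tree, or the single point in a leaf at a smaller depth. Each node of the new tree receives a list of \textbf{items}, and each item is either an intact block or a loose point. The weight $w(I)$ of an item is its number of points. In the coordinate currently being split, $\lo(I)$ and $\hi(I)$ denote its smallest and largest values.

\medskip
\noindent\textbf{Algorithm 1}: \textit{rebuilding by blocks.}
\begin{enumerate}
\item List the points of each block, and find its weight and its extreme values in every coordinate. Give all of the blocks to the new root.
\item For $s=0,\dots,\sigma-1$, process each new node at depth $s$ as follows, using coordinate $\kappa(s)$. Let $w$ be the weight of the node and let $\rho=\lfloor w/2\rfloor+1$.
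\begin{enumerate}
\item Find the $\rho$th smallest of the values $\lo(I)$, each counted $w(I)$ times, and call it $\ell$. Find $u$ from the values $\hi(I)$ in the same way.
\item Call an item \emph{left} if $\hi(I)<\ell$, \emph{right} if $\lo(I)>u$, and \emph{undecided} otherwise. Let $L$ be the total weight of the left items. Take as the split value, $c$, the $(\rho-L)$th smallest value among the points of the undecided items.
\item Break each block with $\lo(I)<c\le\hi(I)$ into loose points. Pass every item to the child on its side of $c$.
\end{enumerate}
\item Build the median tree below each node at depth $\sigma$ from the list of its points.
\end{enumerate}

The following results are proved in Appendix~\ref{app.rebuild}.

\begin{proposition}
\label{prop.top}
Steps 1 and 2 construct the first $\sigma$ levels of the median tree in $O(m+E)$ time, using only comparisons, pointers and counters. Each node at depth $\sigma$ has weight $(\log m)^{O(1)}$.
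\end{proposition}

\begin{proposition}
\label{prop.small}
Fix $C>0$. For a changing set of $n$ points, an auxiliary index of size $O(n)$ can be maintained in $O(\log n)$ amortised time per update, with the following property. Given any $M\le(\log(n+4))^C$ of the points and any root coordinate, their median tree can be built in $O(M)$ time. The implied constants depend on $C$ and $d$.
\end{proposition}

\begin{theorem}
\label{thm.rebuild}
For points held in the index of Proposition~\ref{prop.small}, with $C=C(d)$ sufficiently large, Algorithm 1 returns the median tree in $O(m+E)$ time. In particular, two median trees can be merged in linear time. The elementary version needs no index and takes $O(m\log\log m+E)$ time.
\end{theorem}

\subsection{Adding and removing data}

We insert Algorithm 1 into the partial-rebuilding scheme of \citet{OvL82}. Rebuilding is now cheap enough that we can also \emph{refresh} the whole tree about once every $n/\log n$ updates. The tree starts empty, and $n_0$ denotes its size at the most recent refresh (initially $0$).

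\medskip
\noindent\textbf{Algorithm 2}: \textit{insertion or deletion with rebalancing.}
\begin{enumerate}
\item Update the index and descend to the relevant leaf. For an insertion, replace the leaf by the median tree on its point and the new point. For a deletion, replace the subtree at the leaf's parent by the median tree on its remaining points. Update the weights along the path. Trees with at most one point are handled directly.
\item If any branch on the path violates \eqref{eqn.bal}, apply Algorithm 1 to the subtree at the highest such branch.
\item If there have been more than $n_0/\log(n_0+4)$ updates since the last refresh, apply Algorithm 1 to the whole tree and reset $n_0$.
\end{enumerate}

\begin{theorem}
\label{thm.main}
Let $0<\epsilon\le1/2$. Consider any sequence of insertions and deletions, and let $n_j$ be the number of points after the $j$th. Algorithm 2 performs the first $J$ updates in total time
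\[
O\Big(\epsilon^{-1}\sum_{j=1}^J\log(n_j+2)\Big).
\]
After each update that leaves $n\ge1$ points, the storage is $O(n)$, the tree is $\epsilon$-balanced, and
\[
\text{height}\le1+\frac{\log n}{1-\log(1+\epsilon)},\qquad
\text{mean leaf depth}\le\log n+O(1).
\]
The elementary version maintains the same tree in $O(\epsilon^{-1}\log n\log\log n)$ amortised time.
\end{theorem}

The proof is in Appendix~\ref{app.main}. For fixed $\epsilon$ the bound $O(\log n)$ is optimal. Inserting $n$ points of the form $(x,\dots,x)$ into any KD-tree and reading the leaves from left to right sorts them, and so requires $\Omega(n\log n)$ comparisons.

Two variants are immediate. First, we may reset $\epsilon$ to $1/\log(n_0+4)$ at each refresh. This gives height $\log n+O(1)$ at an amortised cost of $O(\log^2n)$, in place of $O(\log^3n)$. Second, in the forest of \citet{BS80} each point takes part in $O(\log n)$ merges of median trees. Theorem~\ref{thm.rebuild} therefore reduces the amortised insertion time of that structure from $O(\log^2n)$ to $O(\log n)$.

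\section{Adaptive MCMC algorithm}
\label{sec.mcmc}

At each iteration, the sampler of SGH uses a fixed kernel with probability $\beta\in(0,1)$. This proposes from a density $q$ and always makes an expensive evaluation. Otherwise the sampler proposes from a density $q'$, and makes an expensive evaluation only if the proposal survives a test based on its $k$ nearest stored neighbours. Evaluated points are later added to the tree. The neighbours depend on the stored points and not on the shape of the tree, so rebalancing does not alter the law of the chain. Theorem~\ref{thm.main} bounds the cost of the insertions on every run. It remains to consider the searches.

\subsection{Searching the tree}

To find the $k$ nearest neighbours of $z$ among $n\ge\max\{k,2\}$ points, start with $r=r_n:=(n^{-1}\log n)^{1/d}$. Descend from the root through all nodes whose boxes meet $z+[-r,r]^d$, and collect the points within Euclidean distance $r$ of $z$. If there are at least $k$, select the $k$ nearest; otherwise double $r$ and repeat. The answer is always exact. Let $Q_n(z)$ be the time taken on the tree formed by the first $n$ insertions.

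\subsection{Theory}

The points may be strongly dependent, and their distribution may change over time.

\begin{assumption}
\label{ass.dens}
The points $Z_1,Z_2,\dots$ lie in $\Theta=[0,1)^d$. For some $\Lambda\ge1$, each $Z_j$ has a conditional density, given $Z_1,\dots,Z_{j-1}$, that lies between $1/\Lambda$ and $\Lambda$ on $\Theta$.
\end{assumption}

\begin{theorem}
\label{thm.search}
Fix $k$ and $\epsilon$, and insert $Z_1,Z_2,\dots$ using Algorithm 2. Subject to Assumption~\ref{ass.dens}, there is a constant $C=C(d,k,\epsilon,\Lambda)$ such that, for all sufficiently large $n$,
\[
\mathbb{P}\Big(\int_\Theta Q_n(z)\,\mathrm{d}z\le C\log n\Big)\ge1-2n^{-2}.
\]
\end{theorem}

For the application, run the sampler of SGH, or its pseudo-marginal version, on $\Theta$. Proposals outside $\Theta$ are rejected outright, and only the fixed kernel is used until $k$ points have been stored. Evaluated points are passed to Algorithm 2 in order, singly or in batches, and nearby points are not merged.

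\begin{corollary}
\label{cor.mcmc}
Fix $k$ and $\epsilon$. On every run, the first $n$ insertions take $O(n\log n)$ time. Suppose also that $q$ and $q'$ are bounded above, and that $q$ is bounded away from zero, on $\Theta\times\Theta$. Then, almost surely, once the size $n$ of the tree is large enough, the search at each proposed point has conditional expected cost $O(\log n)$ given the past. The constant depends only on $d,k,\epsilon,\beta$ and the bounds on $q$ and $q'$.
\end{corollary}

Both results are proved in Appendix~\ref{app.search}. Neither assumes anything about the mixing of the chain or the noise in the likelihood estimates.

\section{Discussion}
\label{sec.disc}

In amortised terms, keeping a KD-tree balanced costs no more than keeping a one-dimensional search tree balanced, up to a factor that depends on the dimension. A pilot run remains useful for choosing a metric, as in SGH, but it is not needed to guarantee balance.

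Our results are asymptotic and we report no experiments. The constants have not been optimised. In particular, $h-\sigma$ in \eqref{eqn.depths} is of order $d^3\log\log m$, which exceeds $h$ at realistic sizes. Algorithm 1 returns the correct tree for any $\sigma\le h\le\log m$, so an implementation could treat both depths as tuning parameters.

The results concern the cyclic splitting rule of \citet{Bentley75} and SGH, and not rules that choose the coordinate from the data. We do not know whether $O(\log n)$ can be achieved for every individual update, or without word operations, or together with a height of $\log n+O(1)$.

\subsection{Alternatives to a balanced KD-tree}
\label{sec.alt}

Logarithmic updates were previously obtained by changing the problem. Relaxed KD-trees choose their splitting coordinates at random, and \citet{DM09} prove logarithmic expected update time for them under a random model for the points. Divided KD-trees \citep{vKO91} and O-trees \citep{KS99} have logarithmic updates on arbitrary input. They are designed for range searching and begin by cutting space into many thin slabs, so they give up the alternation of coordinates. The tree of \citet{Arya98} supports logarithmic updates and approximate nearest-neighbour searches, using cells that need not be boxes.

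If Assumption~\ref{ass.dens} is known to hold with a moderate $\Lambda$, a regular grid also gives fast searches. The advantage of Algorithm 2 is that its balance and its update time do not depend on any such assumption.

\clearpage
\appendix
\numberwithin{equation}{section}

\begin{center}
\textbf{\Large Supplementary material}
\end{center}

\section{Proof of Theorem \ref{thm.overlay}}
\label{app.overlay}

We classify intersecting pairs by which box supplies each coordinate of the lower corner of the intersection. We then bound the size of each class by the geometric mean of the sizes of its two neighbouring classes.

Let $e_i(s)$ be the number of depths $s'<s$ with $\kappa(s')=i$, and let $e_S(s)=\sum_{i\in S}e_i(s)$ for $S\subseteq[d]$. Since the coordinates are used in rotation,
\begin{equation}
\label{eqn.cyclic}
|e_i(t)-e_i(s)-(t-s)/d|\le1\quad\text{for all } s,t.
\end{equation}
Write a box as $A=\prod_iA_i$, with $a_i$ the lower endpoint of $A_i$, and similarly for $B$. For $0\le s,t\le h$ define
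\begin{align*}
N_S(t,s)&:=\#\{(A,B)\in\cA_t\times\cB_s:\ a_i\in B_i\text{ for all }i\in S,\ \ b_j\in A_j\text{ for all }j\notin S\},\\
\nu_S(t,s)&:=2^{-e_S(t)-e_{S^c}(s)}N_S(t,s).
\end{align*}
If two half-open intervals meet, one of them contains the lower endpoint of the other. Hence an intersecting pair is counted by $N_S$ for $S=\{i:a_i\in B_i\}$. Let $M_r$ be the maximum of $\nu_S(t,s)$ over $|S|=r$ and $0\le s,t\le h$. We shall show that
\begin{equation}
\label{eqn.Mr}
M_r\le(4h)^{r(d-r)},\qquad 0\le r\le d.
\end{equation}

\subsection{Boundary values}

The lower corner of each $A$ lies in exactly one $B$, and vice versa. Thus $N_{[d]}(t,s)=2^t$ and $N_\emptyset(t,s)=2^s$, so that $M_0=M_d=1$.

Next, $N_S(t,0)$ counts the boxes $A\in\cA_t$ with $0\in A_j$ for all $j\notin S$. A level of splits on a coordinate in $S$ doubles this count, and any other level leaves it unchanged. Hence $\nu_S(t,0)=1$, and by symmetry $\nu_S(0,s)=1$. In particular $M_r\ge1$ for every $r$.

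\subsection{Refining one partition}

Let $|S|=r$ with $0<r<d$, and let $s,t\ge1$. Consider the step from $\cB_{s-1}$ to $\cB_s$, which splits on coordinate $j=\kappa(s-1)$. Only the condition on coordinate $j$ is affected.

If $j\in S$, this condition is $a_j\in B_j$. It holds for exactly one child of $B$ if it holds for $B$, and for neither child otherwise. The normalisation is also unchanged, so $\nu_S(t,s)=\nu_S(t,s-1)$.

If $j\notin S$, the children of $B$ have lower endpoints $b_j$ and $c$, where $c$ is the split value. Suppose that $c\in A_j$. Either $a_j\le b_j$, in which case $b_j\in A_j$, or $b_j<a_j\le c$, in which case $a_j\in B_j$. Therefore
\[
\mathbf{1}\{b_j\in A_j\}+\mathbf{1}\{c\in A_j\}\le2\cdot\mathbf{1}\{b_j\in A_j\}+\mathbf{1}\{a_j\in B_j\}.
\]
Summing over the pairs that satisfy the conditions on the other coordinates gives
\[
N_S(t,s)\le2N_S(t,s-1)+N_{S\cup\{j\}}(t,s-1).
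\]
After normalisation this reads
\[
\nu_S(t,s)\le\nu_S(t,s-1)+2^{e_j(t)-e_j(s)}\nu_{S\cup\{j\}}(t,s-1).
\]
In both cases, by \eqref{eqn.cyclic},
\begin{equation}
\label{eqn.stepB}
\nu_S(t,s)\le\nu_S(t,s-1)+2\cdot2^{(t-s)/d}M_{r+1}.
\end{equation}
Exchanging $\cA$ with $\cB$, and $S$ with $S^c$, gives
\begin{equation}
\label{eqn.stepA}
\nu_S(t,s)\le\nu_S(t-1,s)+2\cdot2^{(s-t)/d}M_{r-1}.
\end{equation}

\subsection{Choosing which partition to refine}

The smaller of the two added terms in \eqref{eqn.stepB} and \eqref{eqn.stepA} is at most their geometric mean, $2\sqrt{M_{r-1}M_{r+1}}$. Starting from any $(t,s)$, repeatedly apply the inequality with the smaller added term. One index reaches zero within $2h-1$ steps, and there $\nu_S=1$. Hence
\[
M_r\le1+2(2h-1)\sqrt{M_{r-1}M_{r+1}}\le4h\sqrt{M_{r-1}M_{r+1}}.
\]
Put $f(r)=\log M_r-r(d-r)\log(4h)$. The function $r(d-r)$ exceeds the average of its values at $r-1$ and $r+1$ by exactly $1$. It follows that $f(r)\le\{f(r-1)+f(r+1)\}/2$ for $0<r<d$. A convex sequence with $f(0)=f(d)=0$ is non-positive, which proves \eqref{eqn.Mr}.

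Since $r(d-r)\le d^2/4$, we have $N_S(h,h)\le(4h)^{d^2/4}2^h$. Summing over the $2^d$ sets $S$ proves (i).

For (ii), suppose that $A\in\cA_h$ lies in no single box of $\cB_s$. Then it meets some $B\in\cB_s$ that does not contain its lower corner. This pair is counted by $N_S(h,s)$ for some $S\ne[d]$. For such an $S$, \eqref{eqn.cyclic} gives
\[
e_S(h)+e_{S^c}(s)=h-\sum_{j\notin S}\{e_j(h)-e_j(s)\}\le h-(h-s)/d+1.
\]
Applying \eqref{eqn.Mr} and summing over $S$ proves (ii). \hfill$\blacksquare$

\section{Proofs of Propositions \ref{prop.top} and \ref{prop.small} and Theorem \ref{thm.rebuild}}
\label{app.rebuild}

\subsection{Proof of Proposition \ref{prop.top}}

The algorithm only compares coordinates. For the analysis we may therefore apply an increasing map to each axis, so that all points and split values lie in $(0,1)$. Both children of a branch contain points, so each split lies strictly inside its box. Truncate each input tree at depth $h$, and continue splitting the boxes of shallower leaves arbitrarily. This gives a cyclic partition of depth $h$ for each input tree, and distinct blocks of that tree lie in distinct boxes at depth $h$. In particular there are at most $2^{h+1}$ blocks. Step 1 takes $O(m)$ time.

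\paragraph{Correctness.}
Consider a node in Step 2, and let $c^*$ be the $\rho$th smallest value among all of its points. Every value in an item $I$ lies between $\lo(I)$ and $\hi(I)$, so $\ell\le c^*\le u$. All points in left items are therefore below $c^*$, and all points in right items are above it. Hence $c=c^*$. By induction the algorithm constructs the first $\sigma$ levels of the median tree. Since $2^h>m/(2\log m)$, a node at depth $\sigma$ has weight at most
\[
\lceil m2^{-\sigma}\rceil\le1+4G_h^{2d}\log m=(\log m)^{O(1)}.
\]

\paragraph{The cost of one level.}
Say that an item \emph{touches} $z$ if $\lo(I)\le z\le\hi(I)$, and let $\tau(z)$ be the total weight of the items at the node that touch $z$. The items with $\lo(I)\le\ell$ have total weight at least $\rho$, and each of them is left or touches $\ell$. The items with $\hi(I)\ge u$ have total weight at least $w-\rho+1$, and each of them is right or touches $u$. The undecided items thus have total weight at most
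\[
w-\{\rho-\tau(\ell)\}-\{w-\rho+1-\tau(u)\}<\tau(\ell)+\tau(u).
\]

Selection takes linear time \citep{Blum73}. The weighted selections in Step 2(a) take time linear in the number of items: repeatedly find the unweighted median, add up the weights on each side, and discard the half that cannot contain the answer. Every block broken in Step 2(c) is undecided. The time spent at the node is therefore
\[
O\big(\text{number of items}+\tau(\ell)+\tau(u)\big).
\]

Let $D_s$ be the set of blocks that, while intact, touch one of $\ell$, $u$ and $c$ at some node of depth at most $s$. Let $W_s$ be their total weight. Every loose point at depth $s$ comes from a block in $D_s$. Hence depth $s$ costs $O(2^h+W_s)$ in total. Since $\sigma2^h\le m$, it remains to prove that
\begin{equation}
\label{eqn.goal}
\sum_{s=0}^{\sigma-1}W_s=O(m+E).
\end{equation}

\paragraph{Few blocks are touched.}
Fix $s<\sigma$ and one of the three symbols $\ell,u,c$, and let $z_v$ be its value at the new node $v$ of depth $s$. Form a cyclic partition $\cB$ as follows. Up to depth $s$ it agrees with the new tree. The box of $v$ is then split at $z_v$, or arbitrarily if $z_v$ is its lower endpoint. Further splits, down to depth $h$, are arbitrary.

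An intact block at $v$ with $\lo(I)<z_v\le\hi(I)$ has points in two different boxes of $\cB_{s+1}$. By Theorem~\ref{thm.overlay}(ii), each input tree has at most $G_h2^{h-(h-s-1)/d}$ such blocks. Any other block touching $z_v$ has $\lo(I)=z_v$. There is at most one of these per node, and the number of nodes is $2^s\le2^{h-(h-s)/d}$. Summing over the three symbols, and then summing a geometric series over the depths up to $s$, gives
\begin{equation}
\label{eqn.Ds}
|D_s|=O\big(G_h2^{h-(h-s)/d}\big).
\end{equation}

\paragraph{The excess pays for large blocks.}
Call a block $I$ \emph{light at depth $s$} if
\[
w(I)\le m2^{-h}\,2^{(h-s)/(2d)},
\]
and \emph{heavy at depth $s$} otherwise. By \eqref{eqn.Ds}, the light blocks contribute $O(mG_h2^{-(h-s)/(2d)})$ to $W_s$. Since $h-\sigma\ge2d\log G_h$, these contributions sum to $O(m)$ over $s<\sigma$.

Write $\log^+y=\max\{\log y,0\}$. A block $I$ is heavy at no more than $2d\log^+(w(I)2^h/m)$ of the depths $s<h$. The heavy blocks therefore contribute at most $2dX$ to the sum in \eqref{eqn.goal}, where
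\[
X:=\sum_Iw(I)\log^+\big(w(I)2^h/m\big).
\]
A block with a non-zero term has more than one point, so it comes from a subtree rooted at depth $h$. That subtree has non-negative excess. With depths measured in the input tree, this gives
\[
w(I)\log\big(w(I)2^h/m\big)\le\sum_{x\in I}\{\dep(x)-\log m\}.
\]
For an input tree $T$ with $m'\le m$ points,
\begin{align*}
\sum_{x\in T}\{\dep(x)-\log m\}^+&\le\sum_{x\in T}\{\dep(x)-\log m'\}^+\\
&=E(T)+\sum_{x\in T}\log^+\big(m'2^{-\dep(x)}\big)\le E(T)+m',
\end{align*}
where the last step uses $\log^+y\le y$ and Kraft's equality. Thus $X\le E+m$, and \eqref{eqn.goal} follows. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop.small}}

We require two published results, both deterministic and both using linear space.
\begin{enumerate}
\item[(R1)] The elements of a list of length at most $N$ can be given increasing integer labels of $O(\log N)$ bits, and these can be maintained under insertions and deletions at given positions in $O(\log N)$ amortised time \citep{Bender02}.
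\item[(R2)] On a word RAM with $W$-bit words, a set of $M$ one-word integers supports insertion and rank queries in $O(1+\log M/\log W)$ time \citep{PT14}.
\end{enumerate}
Words may be lengthened by a constant factor at constant cost, so we assume that a label fits in one word. The rest of the argument is a standard use of word packing; compare \citet{CP10}.

\paragraph{The index.}
Set $N=2(n+4)$, and reset $N$ and rebuild the index whenever $n+4$ has doubled or halved. For each coordinate, keep the points in a balanced binary search tree and give them labels by (R1), using the search tree to locate each new point. Each point has pointers to its $d$ labels. The index also contains the tables described below. Rebuilding it takes $O(N\log N)$ time and follows $\Omega(N)$ updates, so the amortised cost per update is $O(\log N)$.

Let $\lambda=\lceil C\log\log N\rceil+1$ and $g=\lceil\sqrt{\log N}\rceil$. A \emph{record} is a vector of $d$ integers of $\lambda$ bits each. A \emph{packet} holds up to $g$ records together with their number, and occupies $O(g\lambda)=o(\log N)$ bits. The following operations can therefore be tabulated for all inputs in $N^{o(1)}=O(N)$ time and space:
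\begin{enumerate}
\item[(a)] divide a packet into two, according to whether a given coordinate is below a given threshold;
\item[(b)] concatenate two packets, returning either one packet or a full packet and a remainder;
\item[(c)] return a pointer to the median tree of the records in a packet, for a given root coordinate.
\end{enumerate}
A list of $w$ records is stored as packets, all full except possibly the last. Using (a) and (b), we can count the records below a threshold, or divide the list at a threshold, in $O(1+w/g)$ time.

\paragraph{Building a tree.}
Given $M\le(\log N)^C$ points, apply (R2) to their labels to find their ranks in every coordinate. This takes $O(M)$ time because $W\ge\log N$. The ranks of each point form a record, and arrays indexed by rank convert records back to points and split values.

Build the median tree of the records from the top down. At a node of weight $w>g$, find the split rank by binary search, using $O(\lambda)$ counts, and then divide the list. This takes $O(\lambda w/g)$ time. There are at most $\lambda$ levels, so these nodes cost $O(\lambda^2M/g)=O(M)$ in total. On reaching a node of weight $w\le g$, copy its whole subtree from table (c) in $O(w)$ time. These subtrees are disjoint, so they also cost $O(M)$ in total. \hfill$\blacksquare$

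\subsection{Proof of Theorem \ref{thm.rebuild}}

By Proposition~\ref{prop.top}, Steps 1 and 2 take $O(m+E)$ time. They leave disjoint point sets of total size $m$, each of size $(\log m)^{O(1)}$. Since $m\le n$, Proposition~\ref{prop.small} applies to these sets when $C(d)$ is large enough, and Step 3 takes $O(m)$ time. The elementary version builds a tree on $M$ points in $O(M\log M)$ time by repeated selection, so its Step 3 takes $O(m\log\log m)$ time. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm.main}}
\label{app.main}

\paragraph{Balance and height.}
Suppose that the tree is $\epsilon$-balanced before an update. After Step 1, only branches on the search path can violate \eqref{eqn.bal}. All of the violating branches lie in the subtree rebuilt at Step 2. That subtree becomes a median tree, and no weight above it changes. By induction, the tree is $\epsilon$-balanced after every update.

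If a branch of weight $w$ satisfies \eqref{eqn.bal}, each child has weight $w'\le\max\{(w+1)/2,(1+\epsilon)w/2\}$. This implies $w'-1\le(1+\epsilon)(w-1)/2$. A branch at depth $s$ has weight at least $2$, so
\[
1\le\{(1+\epsilon)/2\}^s(n-1).
\]
The height bound follows, and it is $O(\log n)$ uniformly in $\epsilon\le1/2$.

The parent of a leaf has a weight $w$ satisfying $w-2\le\max\{1,w/2\}$, so $w\le4$. Step 1 therefore takes $O(\log(n+2))$ amortised time, including the index. The tree, the index and the workspace of Algorithm 1 all have linear size.

\paragraph{The potential.}
As is usual for partial rebuilding \citep[e.g.][]{Andersson99}, define
\[
\Phi(T):=\sum_{\text{branches }v\text{ of }T}\{\Delta(v)-1\}^+.
\]
This vanishes for a median tree. Step 1 inserts a median subtree and changes each $\Delta(v)$ above it by one, so it increases $\Phi$ by $O(\log(n+2))$ at most. Rebuilding a subtree $T'$ decreases the potential of the whole tree by exactly $\Phi(T')$.

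The potential also controls the excess. Let $T'$ have $m$ points, let $H$ be the binary entropy function, and let $p_v$ be the fraction of the weight of $v$ that lies in its left child. With sums taken over the branches of $T'$, we have $\sum_x\dep(x)=\sum_vw(v)$. Telescoping $w\log w$ down the tree gives $m\log m=\sum_vw(v)H(p_v)$. By concavity $H(p)\ge1-|1-2p|$, and so
\begin{equation}
\label{eqn.EPhi}
E(T')=\sum_vw(v)\{1-H(p_v)\}\le\sum_v\Delta(v)\le\Phi(T')+m.
\end{equation}

\paragraph{The cost of Step 2.}
Let $T'$ be a subtree rebuilt at Step 2, with root $v$ and $m$ points. Then $\Delta(v)\ge2$ and $\Delta(v)>\epsilon m$, so
\[
\Phi(T')\ge\Delta(v)-1>\epsilon m/2.
\]
By Theorem~\ref{thm.rebuild} and \eqref{eqn.EPhi}, the rebuild takes $O(m+\Phi(T'))=O(\epsilon^{-1}\Phi(T'))$ time. The potential starts at zero and is never negative, so its total decrease is at most its total increase. All executions of Step 2 therefore take $O(\epsilon^{-1}\sum_j\log(n_j+2))$ time.

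\paragraph{The cost of Step 3, and the mean depth.}
From one refresh to the next there are at most $1+n_0/\log(n_0+4)\le1+n_0/2$ updates, so $n+1$ stays within a constant factor of $n_0+1$. A refresh sets $\Phi$ to zero, and each update adds at most $O(\log(n_0+4))$. Hence $\Phi=O(n+1)$ at all times.

By \eqref{eqn.EPhi}, the excess of the whole tree is then $O(n)$, which is the bound on the mean depth. By Theorem~\ref{thm.rebuild}, a refresh takes $O(n_0+1)$ time. Shared among the updates since the previous refresh, this is $O(\log(n+2))$ per update.

The elementary version performs the same rebuilds, with bounds that are larger by a factor of $O(\log\log n)$. Since $\Phi$ is zero after every refresh, the accounting can be done separately between consecutive refreshes, where $n$ changes only by a constant factor. This gives the final claim, and also shows that $\epsilon$ may be changed at each refresh. \hfill$\blacksquare$

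\section{Proofs of Theorem \ref{thm.search} and Corollary \ref{cor.mcmc}}
\label{app.search}

\subsection{Proof of Theorem \ref{thm.search}}

Constants in this proof may depend on $d,k,\epsilon$ and $\Lambda$, and $n$ is sufficiently large. There are no deletions, so $n_0$ is a deterministic function of $n$, with $n-n_0\le n_0/\log(n_0+4)$. For a box $B\subseteq\Theta$ of volume $|B|$, let $\old(B)$ and $\new(B)$ count the points of $Z_1,\dots,Z_{n_0}$ and of $Z_{n_0+1},\dots,Z_n$, respectively, that lie in $B$.

\paragraph{Counts in boxes.}
For a fixed box, successive conditioning and Assumption~\ref{ass.dens} give
\[
\mathbb{E}\big[e^{-\old(B)}\big]\le e^{-n_0|B|/(2\Lambda)},\qquad
\mathbb{E}\big[e^{\new(B)}\big]\le e^{2\Lambda(n-n_0)|B|},
\]
since $1-e^{-1}\ge1/2$ and $e-1\le2$. Apply Markov's inequality, with a deviation of $(2d+2)\ln n$, to each of the at most $n^{2d}$ boxes whose endpoints are multiples of $1/n$. Any box lies between two such grid boxes (the inner one possibly empty) whose volumes differ from its own by at most $2d/n$. Hence there is a constant $C_1\ge1$ such that, with probability at least $1-2n^{-2}$, every box $B\subseteq\Theta$ satisfies
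\begin{equation}
\label{eqn.counts}
\old(B)\ge\frac{n_0|B|}{2\Lambda}-C_1\log n,\qquad
\new(B)\le2\Lambda(n-n_0)|B|+C_1\log n.
\end{equation}
The rest of the proof is deterministic and takes place on this event.

\paragraph{The top of the tree is unchanged since the last refresh.}
For large $n$ we have $4\Lambda^2(n-n_0)/n_0\le\epsilon/2$. Eliminating $|B|$ from \eqref{eqn.counts} then gives $\new(B)\le(\epsilon/2)\old(B)+2C_1\log n$. With $K=6C_1/\epsilon$, it follows that
\begin{equation}
\label{eqn.stable}
\old(B)\ge K\log n\quad\Longrightarrow\quad1+\new(B)\le\epsilon\,\old(B).
\end{equation}
Let $s_*$ be the largest $s$ with $\lfloor n_02^{-s}\rfloor\ge K\log n$.

Suppose that, since the refresh, Step 2 of Algorithm 2 has been applied to a node of depth at most $s_*$, and consider the first such occasion. The node, $v$, still has the box $B$ that it had in the median tree, so $\old(B)\ge K\log n$. By \eqref{eqn.stable},
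\[
\Delta(v)\le1+\new(B)\le\epsilon\,\old(B)\le\epsilon w(v),
\]
which contradicts the violation of \eqref{eqn.bal}.

The boxes down to depth $s_*$ are therefore those of the median tree, and they form a cyclic partition $\cB$. By \eqref{eqn.stable} and the choice of $s_*$, each node at depth $s_*$ has weight $O(\log n)$. Also $2^{s_*}\le n/\log n=r_n^{-d}$.

\paragraph{The search radius.}
For small $r$, the ball of radius $r$ about any $z\in\Theta$ contains a box in $\Theta$ with all sides of length $r/\sqrt d$. By \eqref{eqn.counts}, if $C_2$ is a sufficiently large power of two then every such ball of radius $C_2r_n$ holds at least $k$ points. Every search thus ends within $O(1)$ rounds, and each round has $r\le C_2r_n$.

\paragraph{The number of nodes visited.}
Let $|B_i|$ denote the length of the $i$th side of $B$. For $S\subseteq[d]$, the sum $\sum_{B\in\cB_s}\prod_{i\in S}|B_i|$ is preserved by a level of splits on a coordinate in $S$, and is doubled by any other level. It therefore equals $2^{e_{S^c}(s)}$.

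The set of $z$ for which $z+[-r,r]^d$ meets $B$ has volume at most $\prod_i(|B_i|+2r)$. Expanding this product and using \eqref{eqn.cyclic}, for $s\le s_*$ and $r\le C_2r_n$,
\[
\sum_{B\in\cB_s}\prod_{i=1}^d(|B_i|+2r)=\prod_{i=1}^d\big(1+2r\,2^{e_i(s)}\big)\le(1+4C_2)^d.
\]
Integrated over $z$, one round therefore visits $O(1)$ nodes at each depth $s\le s_*$. Each node at depth $s_*$ has $O(\log n)$ descendants, and $s_*\le\log n$. The time for a round is linear in the number of nodes visited, so $\int_\Theta Q_n(z)\,\mathrm{d}z=O(\log n)$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor.mcmc}}

The bound for insertions is Theorem~\ref{thm.main}. Suppose that $q\ge q_{\min}>0$ and $q,q'\le q_{\max}$ on $\Theta\times\Theta$. Given the past, an iteration makes an expensive evaluation at $z\in\Theta$ with a sub-probability density that lies between $\beta q_{\min}$ and $q_{\max}$. Its total mass lies between $\beta q_{\min}$ and $1$.

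The next evaluation therefore occurs after finitely many iterations almost surely. Its location has a conditional density that is a mixture of densities lying between $\beta q_{\min}$ and $q_{\max}/(\beta q_{\min})$. Hence the evaluated points satisfy Assumption~\ref{ass.dens}.

By Theorem~\ref{thm.search} and the Borel--Cantelli lemma, almost surely $\int_\Theta Q_n(z)\,\mathrm{d}z\le C\log n$ for all large $n$. At any iteration the current tree is determined by the past, and the proposal has conditional density at most $q_{\max}$. The conditional expected cost of the search is then at most $q_{\max}C\log n$. \hfill$\blacksquare$

\end{document}
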